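\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Gradient Explosion under BN and ReLU Has an Exact Rate,\\ because the Weights Cancel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A layer that combines ReLU with batch normalization amplifies the gradient. Paik and Choi bounded the amplification from below by an explicit constant, on average over the weights, and gave a separate high-probability upper bound. We observe that the weights cancel as soon as the gradient variances are summed over the input coordinates. This proves both bounds in a few lines. It also shows that, for a centered gradient, the amplification equals the constant for every weight matrix and at every width.
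\end{abstract}

\section{Introduction}

The gradient of a deep network passes through many layers, so a modest gain in each layer can make training unstable. Batch normalization (BN) \citep{bn} fixes the scale of the forward signal but does not remove this gain. With ReLU, the squared gradient norm of a wide network at initialization grows by about $\pi/(\pi-1)$ per layer when the batch is large \citep{meanfield,luther}.

The main theorem of \citet[Theorem 2.2]{pc} concerns one layer of finite width, with independent Gaussian inputs of arbitrary mean. It states that the gain, averaged over the weights, is at least an explicit constant $C(R)$. Its proof estimates the expected reciprocal of the BN variance. A second estimate of the same reciprocal gives a nearly matching upper bound for Gaussian weights (their Theorem 2.4).

However, this reciprocal does not have to be estimated. In the forward pass, BN divides each output by the length of its weight vector. In the backward pass, the total variance which that output sends to the inputs is proportional to the squared length of the same vector. In this paper, we use this cancellation to replace both estimates by one identity. The complete proof is in Appendices \ref{prf:constant} and \ref{prf:main}. It takes no expectation over the weights, and uses only integration by parts and the law of total variance.

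\section{How the Weights Cancel}

Write $t^+=\mathrm{ReLU}(t)=\max(t,0)$. The layer maps $x\in\mathbb{R}^d$ to $y\in\mathbb{R}^{d'}$ by
\begin{equation}
y_j=\gamma_j\,\frac{\sum_i W_{ij}x_i^+ +b_j-\hat\mu_j}{\hat\sigma_j}+\beta_j .
\end{equation}
As in \citet{pc}, the sampling error of BN is ignored. That is, $\hat\mu_j$ and $\hat\sigma_j^2$ are the exact mean and variance of $\sum_i W_{ij}x_i^+ +b_j$, and they are constants during backpropagation. The gradients $g^x$ and $g^y$ of the loss with respect to $x$ and $y$ therefore satisfy
\begin{equation}
\label{eq:chain}
g^x_i=\mathbf{1}\{x_i>0\}\sum_j \frac{\gamma_jW_{ij}}{\hat\sigma_j}\,g^y_j .
\end{equation}
Means and variances are taken with $W$ fixed, and $\E_w$ denotes an average over $W$. The gain of the layer is
\begin{equation}
Q(W)=\frac{\sum_i\Var(x_i)\Var(g^x_i)}{\sum_j s_j},
\qquad
s_j:=\Var(y_j)\Var(g^y_j)=\gamma_j^2\Var(g^y_j).
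\end{equation}
We always suppose that it is defined: the variances are finite, every $\hat\sigma_j$ is positive, and $\sum_j s_j>0$. Our assumption on the gradient is the following.

\begin{quote}
\textbf{(G)} The vector $g^y$ is independent of $x$, and its coordinates are pairwise uncorrelated.
\end{quote}

This is weaker than the assumption made in the original proof (see Remark \ref{rem:assumption}). We first identify the constant, using the standard function $\erfc(z)=\frac{2}{\sqrt\pi}\int_z^\infty e^{-t^2}dt$.

\begin{proposition}
\label{thm:constant}
Let $Y\sim N(\mu,\sigma^2)$ with $\sigma>0$, and let $R=\mu/(\sqrt2\sigma)$. Then
\begin{equation}
\label{eq:C}
\frac{\sigma^2P(Y>0)}{\Var(Y^+)}=C(R):=
\frac{\erfc(-R)}{(1+2R^2)\erfc(-R)+2R\frac{e^{-R^2}}{\sqrt\pi}-\Big(R\erfc(-R)+\frac{e^{-R^2}}{\sqrt\pi}\Big)^2}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix \ref{prf:constant}.
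\end{proof}

\begin{theorem}
\label{thm:main}
Let $x_1,\dots,x_d$ be independent $N(\mu,\sigma^2)$ variables, let $R=\mu/(\sqrt2\sigma)$, and assume \emph{(G)}. Then, for every weight matrix $W$,
\begin{equation}
Q(W)\ge C(R),\qquad\text{with equality if }\ \E[g^y]=0 .
\end{equation}
In particular, $\E_w[Q(W)]\ge C(R)$ for every distribution of the weights.
\end{theorem}

\begin{proof}
See Appendix \ref{prf:main}.
\end{proof}

The last sentence is the main theorem of \citet{pc}. Their gradient is centered, so the equality case also gives their upper bound, with no error term, no exceptional event and no normality assumption on the weights. For completeness we also prove their Corollary 2.3, whose monotonicity claim is stated there without proof.

\begin{corollary}
\label{thm:shape}
The function $C$ decreases strictly from $\infty$ to $1$ on $\mathbb{R}$, and $C(0)=\pi/(\pi-1)$. In particular, the gain in Theorem \ref{thm:main} always exceeds $1$.
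\end{corollary}

\begin{proof}
See Appendix \ref{prf:shape}.
\end{proof}

\begin{remark}
\label{rem:assumption}
The statement in \citet{pc} calls the gradient `uncorrelated' with the input. The proof (their Appendix A.2) specifies that each $g^y_j$ is centered and independent of the other variables, which implies \emph{(G)}. The word cannot mean merely zero covariance with $x$, since the statement would then be false. Take $d=d'=1$ and $g^y=\varepsilon\mathbf{1}\{x\le0\}$, where $\varepsilon$ is a fair sign independent of $x$. Then $\E[g^y\mid x]=0$, yet $g^x=0$ and $Q=0$.
\end{remark}

\begin{remark}
\label{rem:cross}
The second half of \emph{(G)} can be traded for symmetry of the weights. Suppose that $g^y$ is independent of $x$, that its law does not depend on $W$, and that the columns of $W$ are independent and symmetric about zero. Then $\E_w[Q]\ge C(R)$, with equality for centered $g^y$, however the coordinates of $g^y$ are correlated. Without symmetry this can fail. Both claims are checked in Appendix \ref{prf:cross}.
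\end{remark}

\subsection{Why Correlated Inputs Do Not Lower the Average Gain}

For symmetric weights, the same calculation gives the lower bound without independence of the inputs.

\begin{theorem}
\label{thm:corr}
Let $x_i\sim N(\sqrt2R\sigma_i,\sigma_i^2)$ with $\sigma_i>0$ and any joint distribution. Assume \emph{(G)}, and assume that the laws of $x$ and $g^y$ do not depend on $W$. If the entries of $W$ are independent and symmetric about zero, then $\E_w[Q(W)]\ge C(R)$.
\end{theorem}

\begin{proof}
See Appendix \ref{prf:corr}.
\end{proof}

For centered, perfectly correlated inputs, \citet[Theorem 2.8]{pc} give the lower bound $\pi/(\pi+1)$ and assert that it is attained at infinite width. For symmetric weights, including centered Gaussian ones, Theorem \ref{thm:corr} raises this bound to $\pi/(\pi-1)$, so the asserted equality does not hold. The difference comes from one term. In the notation of their Appendix A.5, $\E[\hat\mu_j(P_j+N_j)]$ is set to zero, although $\hat\mu_j=(P_j+N_j)/\sqrt{2\pi}$. Restoring it changes their factor $\frac12+\frac1{2\pi}$ to $\frac12-\frac1{2\pi}$. This does not contradict their measurements during training, when the weights can adapt to the correlations.

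\section{Previous Proofs}

\citet{pc} obtain the moments of $Y^+$ by computing its moment generating function and differentiating twice. They then replace $\E_w[W_{ij}^2/\hat\sigma_j^2]$ by $\E_w[W_{ij}^2]\,\E_w[1/\hat\sigma_j^2]$ and apply Jensen's inequality. Their upper bound adds a chi-squared tail estimate and a sharpened Jensen inequality. The replacement is not an identity, because $\hat\sigma_j$ depends on $W_{ij}$. For independent standard normal weights and $d\ge3$,
\begin{equation}
\E_w\bigg[\frac{W_{ij}^2}{\sum_kW_{kj}^2}\bigg]=\frac1d,
\qquad
\E_w[W_{ij}^2]\;\E_w\bigg[\frac1{\sum_kW_{kj}^2}\bigg]=\frac1{d-2}.
\end{equation}
Jensen's inequality then lowers $1/(d-2)$ back to $1/d$. We keep their model and their starting point \eqref{eq:chain}, and need none of these steps.

\citet{panigrahi} had already written down the forward and backward variance formulas for fixed weights that we use. They group BN with the linear map that follows it, so their ratio contains two different weight matrices. They bound its expectation by Jensen's inequality and a reverse inequality, and their constant differs from $C(R)$.

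The closest idea to ours comes from weight normalization. \citet[Section 2.2]{wn} note that BN on whitened inputs amounts to normalizing each weight vector. \citet{normprop} build a layer from unit weight vectors and the Gaussian variance of ReLU. For $R=0$ and nearly orthogonal weight vectors, they find that its Jacobian satisfies $\E[JJ^\top]\approx1.47\,I$. What we add is that $Q$ depends on the normalized vectors only through their lengths when the gradient is centered and (G) holds. Neither orthogonality nor approximation is then required.

The value of the constant at $R=0$ is also well known. \citet{nlc} propose $\E[\tau'(Z)^2]/\Var(\tau(Z))$, with $Z\sim N(0,1)$, as the approximate squared growth factor per layer for an activation $\tau$. \citet{luther} derive the ReLU value by an informal wide-network argument. \citet{meanfield} obtain it as the large-batch limit of an infinite-width theory. These three arguments do not give the finite-width theorem. Finally, the integration by parts in Appendix \ref{prf:constant} is the classical Gaussian identity of \citet{stein}, and an expression similar to \eqref{eq:product} appears in \citet[Theorem 3]{labatie}.

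\section{Discussion}

In the model of \citet{pc}, the gain is a one-dimensional quantity: the probability that ReLU passes the gradient, divided by the fraction of the input variance that ReLU retains. The widths and the weights play no part, and normality serves only to evaluate this ratio. Our result shares the limits of that model. It describes a single layer with exact BN statistics and an independent incoming gradient. It does not show that these conditions persist through a deep network or during training.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{thm:constant}}
\label{prf:constant}

Both sides of \eqref{eq:C} are unchanged when $Y$ is multiplied by a positive number, so take $\sigma^2=\frac12$ and $\mu=R$. Put $p=P(Y>0)=\frac12\erfc(-R)$ and $m=\E[Y^+]$. The density $\rho(t)=e^{-(t-R)^2}/\sqrt\pi$ satisfies $t\rho=R\rho-\frac12\rho'$. Integrating this over $(0,\infty)$ against $1$ and against $t$ gives
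\begin{equation}
\label{eq:moments}
2m=R\erfc(-R)+\frac{e^{-R^2}}{\sqrt\pi},
\qquad
\E[(Y^+)^2]=Rm+\frac p2 .
\end{equation}
Hence $4\Var(Y^+)=2p+2R(2m)-(2m)^2$ is the denominator of $C(R)$, and $4\sigma^2p=2p$ is its numerator. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{prf:main}

Put $p=P(x_1>0)$ and $v=\Var(x_1^+)$. The inputs are independent, so $\hat\sigma_j^2=v\sum_kW_{kj}^2$. By the law of total variance, \eqref{eq:chain} and (G),
\begin{equation}
\label{eq:key}
\Var(g^x_i)\ \ge\ \E\big[\Var(g^x_i\mid x)\big]\ =\ p\sum_j s_j\frac{W_{ij}^2}{\hat\sigma_j^2}.
\end{equation}
Equality holds if $\E[g^y]=0$, because then $\E[g^x_i\mid x]=0$. Multiply by $\sigma^2$ and sum over $i$:
\begin{equation}
\sum_i\Var(x_i)\Var(g^x_i)\ \ge\ \frac{\sigma^2p}{v}\sum_j s_j\,\frac{\sum_iW_{ij}^2}{\sum_kW_{kj}^2}\ =\ C(R)\sum_j s_j ,
\end{equation}
where $\sigma^2p/v=C(R)$ by Proposition \ref{thm:constant}. Dividing by $\sum_j s_j$ finishes the proof. \qed

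\medskip
The remaining subsections prove the supplementary statements and are not used above.

\subsection{Proof of Corollary \ref{thm:shape}}
\label{prf:shape}

The value $C(0)$ is read off from \eqref{eq:C}. Let $Y\sim N(a,1)$ with $a=\sqrt2R$, and regard
\[
p=P(Y>0),\qquad m=\E[Y^+],\qquad \bar m=\E[(-Y)^+]=m-a,\qquad h=m/p
\]
as positive functions of $a$. After rescaling, \eqref{eq:moments} says that $\E[(Y^+)^2]=am+p$. Thus $\Cov(Y,Y^+)=p$ and
\begin{equation}
\label{eq:product}
1/C=\Var(Y^+)/p=1-m\bar m/p=1-h\bar m .
\end{equation}
Since $Y^+$ is not affine in $Y$, the Cauchy--Schwarz inequality gives $p^2<\Var(Y^+)$. Therefore $0<h\bar m<1-p$. In particular $C>1$, and $C\to1$ as $a\to\infty$.

Differentiating $h=\int_0^\infty te^{at-t^2/2}dt\big/\int_0^\infty e^{at-t^2/2}dt$ gives $h'=\Var(Y\mid Y>0)>0$. As $h$ is increasing,
\begin{equation}
\E[(Y^+)^2]=2\int_0^\infty m(a-t)\,dt\le2h(a)\int_0^\infty p(a-t)\,dt=2hm .
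\end{equation}
Dividing by $p$ gives $\E[Y^2\mid Y>0]\le2h^2$, so $h'\le h^2$ and $1/C\le2h^2$. Since $\bar m'=-(1-p)$,
\begin{equation}
(h\bar m)'\le h\big(h\bar m-(1-p)\big)<0 .
\end{equation}
By \eqref{eq:product}, $C$ is strictly decreasing. Finally, for $a<0$ we have $h<1/\bar m<1/|a|$. Hence $C>a^2/2$, which tends to $\infty$ as $a\to-\infty$. \qed

\subsection{Proof of Remark \ref{rem:cross}}
\label{prf:cross}

Let $u_j$ be the $j$th column of $W$ divided by its length. Keeping the covariance terms in \eqref{eq:key} and summing over $i$ as before gives
\begin{equation}
Q(W)\ge C(R)\bigg(1+\frac{\sum_{j\ne k}\gamma_j\gamma_k\Cov(g^y_j,g^y_k)\langle u_j,u_k\rangle}{\sum_js_j}\bigg),
\end{equation}
with equality for centered $g^y$. For independent symmetric columns, $\E_w\langle u_j,u_k\rangle=0$ when $j\ne k$. This proves the first claim.

For the second, take $d=1$, $d'=2$, $\gamma_1=\gamma_2=1$ and $g^y=(\varepsilon,-\varepsilon)$, where $\varepsilon$ is an independent fair sign. Then $Q=C(R)(1-u_1u_2)$. For independent $N(1,1)$ weights, its mean is $C(R)\big(1-(\E_wu_1)^2\big)<C(R)$. \qed

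\subsection{Proof of Theorem \ref{thm:corr}}
\label{prf:corr}

The probability $p=P(x_i>0)$ is the same for all $i$, and \eqref{eq:key} did not use independence of the inputs. Put $v_i=\Var(x_i^+)$, so that $\sigma_i^2p=C(R)v_i$ by Proposition \ref{thm:constant}. Multiplying \eqref{eq:key} by $\sigma_i^2$ and summing over $i$ gives
\begin{equation}
\label{eq:corr}
Q(W)\sum_js_j\ \ge\ C(R)\sum_js_j\frac{\sum_iv_iW_{ij}^2}{\hat\sigma_j^2},
\qquad
\hat\sigma_j^2=\sum_{i,k}W_{ij}W_{kj}\Cov(x_i^+,x_k^+).
\end{equation}
Condition on the absolute values of all the weights. The signs of the nonzero weights are then independent and fair, so $\hat\sigma_j^2$ has conditional mean $\sum_iv_iW_{ij}^2$. By convexity of $t\mapsto1/t$, each fraction in \eqref{eq:corr} has conditional mean at least $1$. The $s_j$ do not depend on $W$, so $\E_w[Q]\ge C(R)$. \qed

\end{document}
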